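# Sharp Limits of Polyphonic Note Detection With Harmonic Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how long a mixture of notes must be observed before its notes can be detected, when the instruments and the tuning are unknown and the partials may overlap in any way. Each note has $K$ harmonic partials, and a note to be detected must be audible on its upper prime-numbered partials. For $M$ simultaneous notes with bounded dynamic range, a small fixed noise level and $M^{1+\varepsilon}\le K\le M^{1/\varepsilon}$, the worst-case answer is of the order of $M\log\log M$ periods of the lowest admissible pitch. A simple variant of the harmonic correlation attains this order, and no algorithm does better. In the same regime we find the order of the admissible noise. We also show that the least number of partials that can suffice is of the order of $M\log M$. For notes that are damped periodic signals on the observation window, a convex program removes the assumption on the dynamic range, at the price of a factor $\log M$. For moderately stiff strings, with $K$ a sufficiently large power of $M$, the answer becomes $M^2$.

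**Index Terms—** Fundamental frequency extraction, harmonic atom, inharmonicity, note detection, polyphony, sieve methods.

## I. INTRODUCTION

Musical chords are made of notes whose partials collide. Gribonval and Bacry [1] modeled a note by a *harmonic atom*, a windowed sum of $K$ partials, and adapted the matching pursuit [2] to such atoms. They proved that the pursuit converges, and they used it to detect reverberating and overlapping notes without prior knowledge of the instruments. They also concluded that the selection of atoms should be redesigned for the purpose of detection.

Convergence indeed says little about notes. Write $e(x)=\exp(2\pi ix)$ and consider the fifth

$$\sum_{k\le K}k^{-1}\big(e(2kt)+e(3kt)\big).$$

For large $K$ and long windows, the harmonic subspace of pitch 1 captures almost all of its energy. It beats both pitches that were played.

We therefore ask when *every* chord of $M$ notes can be transcribed, and by which selection rule. Time is measured in periods of the lowest admissible pitch, and $T$ is the length of the window. Notes count as audible if their prime-numbered partials of index in $(K/2,K]$ are. The answers are as follows.

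1) For bounded dynamic range and $K\ge CM^{1+\varepsilon}$, a window $T\ge CM\log\log M$ suffices, with noise power up to a fraction $c/\log K$ of that of a note with a flat spectrum. Alternatively, $K\ge CM\log M$ and $T\ge CM\log K$ suffice. The intervals, onsets and durations are arbitrary, and reverberation is allowed.

2) For $M^{1+\varepsilon}\le K\le M^{1/\varepsilon}$, no algorithm improves the order of $T$ at a fixed noise level, or the order of the noise. For $K\le(2-\varepsilon)M\log M$, detection can fail without noise.

3) For damped periodic notes and $K\ge CM^{1+\varepsilon}$, a window of length $CM\log M\log\log M$ suffices *however loud* the other notes are.

4) For the piano law $\xi k\sqrt{1+bk^2}$ with $0\le bK^2\le1$, bounded pitch and dynamic ranges, and $CM^7\le K\le M^{1/\varepsilon}$, the critical length is of the order of $M^2$.

Several ingredients have a history. Klapuri [3] proposed prime-numbered partials and order statistics for resolving mixtures, and Camacho and Harris [4] use prime partials for a single pitch. Sums of partial amplitudes appear in [5], cancellation of periodic sources in [6], and adaptive filters of Capon type in [7]. Block-sparse and transport-based estimators are developed in [8], [9]. We know of no earlier guarantee that covers all chords, and of no matching lower bound. Standard super-resolution guarantees [10] require the partials to be separated, which an octave violates.

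The factor $\log\log M$ is related to the *lonely rabbit problem* of Wills, Cusick and Schark [11, Sec. 10.5]. Given $M$ nonintegers $\alpha_m$, some integer $k$ keeps every $k\alpha_m$ at a distance $\gtrsim1/(M\log\log M)$ from the integers, and this order is sharp. The use of all reduced fractions with one denominator in Appendix B comes from that problem. Detection needs more than one such $k$: it needs most of a fixed set of indices, all at most $K$.

Section II defines the model. The detector is analyzed in Section III, and the lower bounds are stated in Section IV. Sections V and VI deal with loud accompaniments and stiff strings. The proofs are in the Appendices.

## II. NOTES AND PRIME SALIENCE

### A. Notes

Let $\rho_\tau(x)=\tau(1+\tau|x|)^{-2}$. A *note* of pitch $\xi\ge1$, duration $\tau>0$ and level $A$ is a function $h\in L^2(\mathbb R)$ whose Fourier transform satisfies

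$$|\hat h(\omega)|\le A\sum_{1\le|k|\le K}\rho_\tau(\omega-k\xi).\tag{1}$$

The frequencies $k\xi$ are its *partials*.

*Remark 1:* Real and complex harmonic atoms with bounded coefficients satisfy (1), for any onset and any window whose transform is $O((1+|x|)^{-2})$. This includes the Gaussian and the untruncated FoF window of [1]. Each partial may have its own envelope and be detuned by $O(1/\tau)$. The class is also invariant under every time-invariant filter of gain at most one, which covers reverberation.

### B. Prime Salience

Fix a smooth window $w\ge0$, supported in $[-1/2,1/2]$, with $\int w=1$. Put $w_T(t)=w(t/T)/T$ and

$$Vf(u,\omega)=\int f(t)\,w_T(t-u)\,e(-\omega t)\,dt .$$

Let $P$ be the set of primes in $(K/2,K]$. The *prime salience* is

$$\mathcal Sf(u,\xi)=\frac1{|P|}\sum_{p\in P}|Vf(u,p\xi)|.\tag{2}$$

It is a seminorm in $f$. It uses the same Gabor coefficients as the correlation function of [1].

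Throughout, $M$, $K$ and $T$ exceed a large constant, and $M$ is an upper bound on the number of notes. Constants, including those in $\lesssim$, depend only on fixed windows unless stated otherwise.

### C. The Detection Problem

On the window $[u-T/2,u+T/2]$ we observe

$$s=\sum_m h_m+z,\tag{3}$$

where $h_m$ is a note of pitch $\xi_m$ and level $A_m$. Only the notes that meet the window need to be counted. The noise $z$ is arbitrary, and its *power* is $N=T^{-1}\int_{|t-u|\le T/2}|z|^2$.

A note is *near* $\xi$ if $|\xi_m-\xi|<1/K$. Let $s_\xi$ be the sum of the notes near $\xi$. Given a threshold $A_0$, the detection problem at $(u,\xi)$ is to distinguish

$$\mathcal Ss_\xi(u,\xi)\ge A_0\qquad\text{from}\qquad\text{no note is near }\xi .$$

A note is *audible* at time $u$ if $\mathcal Sh_m(u,\xi_m)\ge A_0$. This is a property of the note played alone.

## III. NOTE DETECTION ALGORITHM

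### A. Interference Between Notes

For any $\varepsilon\in(0,1]$, let

$$E=\min\Big\{\frac{\log K}{T}+\frac{\log K}{K},\ \ \frac{\log\log T}{\varepsilon T}+\frac{\log K}{K^{1-\varepsilon}}\Big\}.\tag{4}$$

Note that $TE\ge1$. The following theorem is proved in Appendix A.

**Theorem 1:** For every signal (3) and every $\xi\ge1$,

$$\big|\mathcal Ss(u,\xi)-\mathcal Ss_\xi(u,\xi)\big|\lesssim E\sum_mA_m+\Big(\frac{N\log K}{K}\Big)^{1/2}.\tag{5}$$

Thus the salience of the mixture is uniformly close to the salience that the notes near $\xi$ would have on their own. Nothing is assumed about the intervals between the notes or about their durations.

### B. The Algorithm

Suppose the pitches lie in $[1,X]$ and the levels are at most $RA_0$, with $R\ge1$.

1) Compute $\mathcal Ss(u,\xi)$ on a grid of $[1,X]$ with mesh $c/(RKT)$.
2) Select the grid point of largest salience. Stop if this salience is below $A_0/2$.
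3) Output the point, delete the grid points within $2/K$ of it, and return to step 2.

**Corollary 1:** Let $0<\varepsilon\le1/2$ and $R\ge1$. There are $c>0$ and $C=C(\varepsilon,R)$ with the following property. Suppose that (3) has at most $M$ notes, of levels at most $RA_0$, that $N\le cA_0^2K/\log K$, and that either

$$K\ge CM^{1+\varepsilon},\quad T\ge CM\log\log M,\tag{6}$$

or

$$K\ge CM\log M,\quad T\ge CM\log K.\tag{7}$$

Then the test $\mathcal Ss(u,\xi)\ge A_0/2$ solves the detection problem at every $\xi$.

If, moreover, the pitches lie in $[1,X]$ and are at least $4/K$ apart, then the algorithm outputs every audible note exactly once, with pitch error less than $1/K$. Every output is within $1/K$ of a played pitch.

*Remark 2:* The upper note of an octave is found because the lower one has no partial beyond index $K$. Suppose instead that $h_m$ has $K_m>K$ partials. Theorem 1 remains true if we call $h_m$ near $\xi$ whenever $|j\xi_m-\xi|<1/K$ for some integer $1\le j<2K_m/K$. Such an exception is unavoidable. A note of pitch $\eta$ with $2K$ partials, added to a note of pitch $2\eta$ with $K$ partials and the same duration, is a single note of pitch $\eta$. The upper note can then be found at times when the lower one is silent, as observed in [1].

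## IV. LIMITS OF POLYPHONY

Let $W(t)=w_1(t/T)$, where $w_1$ is a fixed smooth compactly supported function equal to 1 on $[-3/2,3/2]$. A *flat note* is a harmonic atom

$$W(t)\sum_{k=1}^Kc_k\,e(k\xi t),\qquad c_k\in\{1,2\},\quad\xi\in[1,4].$$

Its level is $O(1)$ and its power is of the order of $K$. Let $h_0(t)=W(t)\sum_{k=1}^Ke(2kt)$. Since $Vh_0(0,2p)=1+O(T^{-2})$, this note is audible with $A_0=1/2$.

We say that *a note can be hidden at noise level $\delta$* if there are two sums $s_0,s_1$ of at most $M$ flat notes such that:

- $h_0$ is one of the notes of $s_1$;
- no other note of $s_0$ or $s_1$ is near the pitch 2;
- $T^{-1}\int_{\mathbb R}|s_1-s_0|^2\le\delta K/\log K$.

In that case, $s_1$ is also $s_0$ plus noise. No algorithm can decide whether $h_0$ was played, even if it is given the entire signal.

**Theorem 2:** Let $0<\varepsilon\le1/2$ and $M\ge M_0(\varepsilon)$.

1) If $K\le(2-\varepsilon)M\log M$, a note can be hidden at noise level 0, for every $T$.

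2) If $M^{1+\varepsilon}\le K\le M^{1/\varepsilon}$, a note can be hidden at noise level

$$\delta=C_\varepsilon\min\Big\{1,\Big(\frac{T}{M\log\log M}\Big)^2\Big\}.$$

The proof is in Appendix B. Part 1 shows that the condition on $K$ in (7) has the right order. Part 2 shows that, at any fixed noise level $\delta>0$, detection fails for $T\le c_\varepsilon\sqrt\delta\,M\log\log M$. It also shows that no duration compensates for a noise power $C_\varepsilon K/\log K$. In this range of $K$, Corollary 1 is therefore optimal in both duration and noise, up to constants.

## V. ARBITRARILY LOUD ACCOMPANIMENT

A fixed window leaks, so a very loud note can swamp (2). Between attacks, we can avoid this by adapting the window to the signal. Take $u=0$ and suppose that

$$s(t)=\sum_{m\le M}\exp(-\gamma_mt)\sum_{1\le|k|\le K}c_{m,k}\,e(k\xi_mt)+z(t),\qquad|t|\le\tfrac32T.\tag{8}$$

Here $\xi_m\ge1$, and no bound is imposed on the real numbers $\gamma_m$ or on the coefficients. Define

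$$D(\omega)=\min_\nu\ \max_{|t|\le T/2}\Big|\int Vs(t+t',\omega)\,d\nu(t')\Big|,\tag{9}$$

where $\nu$ ranges over the probability measures on $[-T/2,T/2]$. This is a convex program. Put $Z(\omega)=\max_{|t|\le T}|Vz(t,\omega)|$.

**Theorem 3:** Let $s$ be as in (8) and $\xi\ge1$. The following holds for all $p\in P$ outside a proportion $O(ME\log T)$.

1) If no note is near $\xi$, then $D(p\xi)\le Z(p\xi)$.

2) If the $m$th note is the only one near $\xi$, and $|\xi-\xi_m|\le1/(9KT)$, then

$$G^{-1}\cos\big(3\pi Tp(\xi-\xi_m)\big)|c_{m,p}|-Z(p\xi)\le D(p\xi)\le G|c_{m,p}|+Z(p\xi),$$

where $G=\exp(3|\gamma_m|T/2)$.

Moreover, $\sum_{p\in P}Z(p\xi)^2\lesssim T^{-1}\int_{|t|\le3T/2}|z|^2$.

The proof is in Appendix C. The amplitudes of the other notes appear nowhere in these bounds.

Take $K\ge CM^{1+\varepsilon}$ and $T=CM\log M\log\log M$ with $C=C(\varepsilon)$ large, and suppose the noise power on $[-3T/2,3T/2]$ is at most $cA_0^2K/\log K$. Using $\varepsilon/4$ in (4), we see that for 90% of the primes the conclusions hold and $Z(p\xi)\le A_0/10$. The median of $D(p\xi)$ over $P$ is then at most $A_0/10$ in case 1. In case 2 it is at least $3A_0/10$, provided that $|\gamma_m|T\le1/10$ and $|c_{m,p}|\ge A_0$ for three quarters of the primes. For $K\le M^{1/\varepsilon}$, Theorem 2 shows that this length is within a factor $O(\log M)$ of optimal.

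## VI. STIFF STRINGS

The partials of a piano string follow the law

$$\lambda(k)=\xi k\sqrt{1+bk^2},$$

and [1] suggests using atoms adapted to it. We take $1\le\xi\le X$, with $X\ge4$, and $0\le b\le K^{-2}$.

Replace $k\xi$ by $\lambda(k)$ in the definitions of notes, flat notes and salience. Call two laws *near* if

$$d(\lambda,\tilde\lambda)=\max_{k\in[0,K]}|\lambda(k)-\tilde\lambda(k)|<1 .$$

For harmonic laws this is the previous notion.

**Theorem 4:** For stiff strings, the following holds.

1) Inequality (5) is true for every candidate law, with a constant depending on $X$ and with $E$ replaced by

$$T^{-1/2}+T^{-1}\log\log K+K^{-1/7}.$$

2) If $0<\varepsilon\le1/2$, $M\ge M_0(\varepsilon)$ and $M^{1+\varepsilon}\le K\le M^{1/\varepsilon}$, a note can be hidden at noise level

$$\delta=C_\varepsilon(T/M^2)^2+C\log K/K.$$

The proof is in Appendix D. For bounded dynamic range, a small fixed noise level and $CM^7\le K\le M^{1/\varepsilon}$, the critical length is therefore of the order of $M^2$. Unknown inharmonicity makes the worst case harder, because two laws can be tangent after a shift of the index.

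## VII. CONCLUSION

Selecting harmonic atoms by their prime salience gives a note detector that works for all chords of bounded dynamic range under (6) or (7). Its requirements have the optimal order in the regimes stated above.

Two gaps remain. We do not know whether the factor $\log M$ in Section V is needed, nor the best $T$ when $K$ is close to $M\log M$. The results concern fixed pitches and worst-case chords. The constants have not been optimized, and we make no experimental claims.

## APPENDIX A
## PROOF OF THEOREM 1 AND COROLLARY 1

Let $\varphi$ be Euler's function, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We use the following standard facts [12].

- $|P|\sim K/(2\log K)$ and $q/\varphi(q)\lesssim\log\log3q$.
- At most $J\varphi(q)/q+O(q^{1/4})$ integers in $[1,J]$ are coprime to $q$.
- (Dirichlet) For real $\alpha$ and $Q\ge1$, there is a reduced fraction $a/q$ with $q\le Q$ and $|q\alpha-a|\le1/Q$.

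We also use the Brun–Titchmarsh inequality [13]: an interval of length $H>q$ contains at most

$$\frac{2H}{\varphi(q)\log(H/q)}\tag{10}$$

primes in a given reduced class modulo $q$.

Finally, let $g$ be a fixed smooth compactly supported function, and let the frequencies $\omega_j$ be at least 1 apart. The Gram matrix of the functions $g_j(t)=g(t/T)e(\omega_jt)$ has entries $O(T(1+T|\omega_i-\omega_j|)^{-2})$. By Schur's test,

$$\Big\|\sum_jc_jg_j\Big\|_2^2\lesssim T\sum_j|c_j|^2,\qquad\sum_j|\langle f,g_j\rangle|^2\lesssim T\|f\|_2^2.\tag{11}$$

**Lemma 1:** Let $h$ be a note of level $A$ and duration $\tau$, whose partials are at least 1 apart. Let $\sigma=\min(\tau,T)$, and let $x$ be the distance from $\omega$ to the partials. Then

$$|Vh(u,\omega)|\lesssim\frac AT\big(1+\rho_\sigma(x)\big).$$

The same holds with any fixed smooth compactly supported window in place of $w$.

*Proof:* We first show that $\rho_\tau*\rho_T\lesssim\rho_\sigma$. Each kernel has integral 2, so the convolution is at most $2\sigma$. This suffices at points $y$ with $\sigma|y|\le1$. At other points, one of the two arguments has modulus at least $|y|/2$. The convolution is then at most $2\rho_\tau(y/2)+2\rho_T(y/2)\lesssim1/(\sigma y^2)$.

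Since $|\hat w(Ty)|\lesssim\rho_T(y)/T$, condition (1) bounds $|Vh(u,\omega)|$ by $O(A/T)$ times the sum of $\rho_\sigma(\omega-\omega')$ over the partials $\omega'$. The nearest partial contributes $\rho_\sigma(x)$. The others contribute at most $2\sum_{i\ge1}\rho_\sigma(i-1/2)\le4$. ∎

**Lemma 2:** Let $\xi,\eta\ge1$ with $|\xi-\eta|\ge1/K$, and put $x(p)=\min_{1\le|n|\le K}|p\xi-n\eta|$. Let $F(r)$ be the proportion of $p\in P$ with $x(p)\le r$. Then

$$F(r)\lesssim rTE\qquad\text{for all }r\ge1/T.$$

*Proof:* Since $TE\ge1$, we may assume $r\le1/4$. Put $\alpha=\xi/\eta$.

*Nearly integer ratios.* Suppose $\alpha=j+\beta$ with $j$ an integer and $|\beta|<1/(2K)$. If $n\ne pj$, then

$$|p\xi-n\eta|=\eta|pj-n+p\beta|>1/2.$$

If $n=pj$ and $1\le|n|\le K$, then $j=1$, and $|p\xi-p\eta|>1/2$. Hence $F(r)=0$. (The same argument, with the larger range of $j$, proves the extension in Remark 2. The rest of the proof does not use the bound on $n$.)

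*A first bound.* From now on $\|\alpha\|\ge1/(2K)$. For each counted prime $p$, choose $n$ with $|p\alpha-n|\le r$. Then $|\alpha-n/p|<2r/K\le1/(2K)$, so $p\nmid n$.

The fractions $n/p$ are thus reduced and distinct, and they are at least $K^{-2}$ apart. There are at most $1+4rK$ of them, whence

$$F(r)\lesssim(r+1/K)\log K.\tag{12}$$

As $rT\ge1$, this proves the lemma for the first expression in (4). It also proves it for the second when $rK<K^\varepsilon$.

*The sieve bound.* Suppose $rK\ge K^\varepsilon$. Apply Dirichlet's theorem with $Q=\frac12\sqrt{K/r}$, which lies in $[1,K/2]$, and put $\theta=q\alpha-a$. For a counted prime, the integer $j=pa-qn$ satisfies

$$|j+p\theta|\le qr,\qquad|j|\le J:=qr+K|\theta|.$$

Since $q<p$ and $n/p$ is reduced, we have $j\neq0$ and $(j,q)=1$.

For fixed $j$, the prime $p$ lies in one reduced class modulo $q$. It also lies in an interval of length $H=\min(K/2,\,2qr/|\theta|)$, where $H=K/2$ if $\theta=0$. We have

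$$H/q\ge\min\big(K/(2Q),\,2rQ\big)=\sqrt{rK}\ge K^{\varepsilon/2},\qquad JH\le3qrK.$$

The number of possible $j$ is $O\big(J\,\frac{\varphi(q)}q\log\log T\big)$. Indeed, if $q<T^2$, this follows from the trivial bound $2J$. If $q\ge T^2$, then $J\ge\sqrt q$, and it follows from the count of integers coprime to $q$.

By (10), the number of counted primes is

$$\lesssim\frac{JH\log\log T}{q\,\varepsilon\log K}\lesssim\frac{r\log\log T}{\varepsilon}\,|P|.$$

This gives the second expression in (4). ∎

*Proof of Theorem 1:* For $x\ge0$,

$$\rho_\sigma(x)\le4\sigma\sum_{i\ge0}4^{-i}\,\mathbf 1\{x\le2^i/\sigma\}.\tag{13}$$

Let $h_m$ be a note that is not near $\xi$. Since $2^i/\sigma\ge1/T$, Lemma 2 shows that the mean of $\rho_\sigma(x(p))$ over $P$ is $O(TE)$. Lemma 1 then gives $\mathcal Sh_m(u,\xi)\lesssim A_mE$.

By (11), $\sum_p|Vz(u,p\xi)|^2\lesssim N$. By Cauchy–Schwarz, $\mathcal Sz(u,\xi)\lesssim(N\log K/K)^{1/2}$. The triangle inequality for $\mathcal S$ concludes the proof. ∎

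*Proof of Corollary 1:* Under (6), use $\varepsilon/4$ in (4). Since $M\le K^{1-\varepsilon/2}$,

$$ME\le\frac{4M\log\log T}{\varepsilon T}+K^{-\varepsilon/4}\log K.$$

This is as small as we wish when $C$ is large. Under (7), the first expression in (4) gives the same conclusion. The error in (5) is therefore at most $A_0/4$, which proves the claim about the test.

Next, differentiate $e(\omega u)Vh(u,\omega)$ in $\omega$ and apply Lemma 1 with the window $tw(t)$. The derivative is $O(AT)$. Hence $\mathcal Sh(u,\cdot)$ is Lipschitz with constant $O(AKT)$.

For small $c$, the grid point closest to the pitch of an audible note thus has salience at least $A_0-A_0/4-A_0/4$ in the mixture. Conversely, each grid point above the threshold is within $1/K$ of a unique played pitch. Such points are less than $2/K$ apart if they belong to the same note, and more than $2/K$ apart otherwise. Each pass through step 3 therefore removes exactly the points of one note. ∎

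## APPENDIX B
## PROOF OF THEOREM 2

### A. Masking

Choose at most $M-1$ flat notes, none near the pitch 2, with all coefficients equal to 1. Let $s_1$ be their sum plus $h_0$.

We *match* an index $k\le K$ to a partial of one of these notes with frequency $2k+\Delta_k$, where $|\Delta_k|\le\Delta\le1/2$. Different indices necessarily receive different partials. Let $s_0$ be obtained from $s_1$ by removing $h_0$ and raising each matched coefficient to 2.

Let $B$ be the set of indices matched inexactly, and $U$ the set of unmatched indices. For $k\in B$,

$$e((2k+\Delta_k)t)-e(2kt)=2\pi i\Delta_kt\int_0^1e((2k+\theta\Delta_k)t)\,d\theta .$$

Applying (11) with the windows $tw_1(t)$ and $w_1(t)$, we obtain

$$T^{-1}\|s_1-s_0\|_2^2\lesssim(\Delta T)^2|B|+|U|.\tag{14}$$

Two kinds of notes give exact matches. The pitch 1 matches every $k\le K/2$, through its partial of index $2k$. For a prime $\ell\le K$, the pitch $2\ell/(\ell-1)$ matches every multiple $k$ of $\ell$, through the index $k(\ell-1)/\ell$. These pitches lie in $[1,4]$, and none is near 2.

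### B. Part 1

Use the pitch 1, the primes $\ell\le\sqrt K$, and the primes $\ell\in P$. Every index is matched exactly. By the prime number theorem, the number of notes, including $h_0$, is at most $M$ when $K\le(2-\varepsilon)M\log M$ and $M$ is large.

### C. Part 2

Use the pitch 1 and the primes $\ell\le L:=M^{\varepsilon/2}$. The remaining indices form a set $B_0\subset(K/2,K]$ of integers with no prime factor up to $L$. The standard upper bound sieve [12, Ch. 3] gives

$$|B_0|\lesssim K/\log L\lesssim K/(\varepsilon^2\log K).\tag{15}$$

Leaving $B_0$ unmatched proves the claim with $\delta=C_\varepsilon$.

For the other bound, let $q_0$ be the product of the primes up to $\frac12\log M$. By Chebyshev's bound, $q_0\le M^{0.7}$. Multiply $q_0$ by a power of 2 to obtain $q$ with $M/2<\varphi(q)\le M$. Mertens' theorem gives $q\asymp M\log\log M$.

Add the notes of pitches

$$2q/a,\qquad q/2<a<q,\quad(a,q)=1.$$

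There are $\varphi(q)/2\le M/2$ of them, so the total number of notes is at most $M$. Their pitches lie in $[2,4]$, at distance at least $2/q\ge1/K$ from 2.

Every $k\in B_0$ is coprime to $q$. One of the two classes $\pm k^{-1}$ modulo $q$ has a representative $a$ in $(q/2,q)$. Thus $ka=nq\pm1$ with $1\le n\le K$, and

$$\Big|n\,\frac{2q}{a}-2k\Big|=\frac2a\le\frac4q .$$

Apply (14) with $B=B_0$, $U=\emptyset$ and $\Delta=4/q$, and use (15). ∎

## APPENDIX C
## PROOF OF THEOREM 3

We construct a *positive* filter that cancels a whole note.

**Lemma 3:** Let $\eta\ge1$ and $\gamma,\omega\in\mathbb R$. Let $\Lambda\subset\eta\mathbb Z$ be at distance at least $x>0$ from $\omega$. There is a probability measure $\nu$, supported in a centered interval of length $2+2/x$, such that

$$\int\exp(-\gamma t)\,e((\omega'-\omega)t)\,d\nu(t)=0\qquad\text{for all }\omega'\in\Lambda .$$

*Proof:* It suffices to treat $\gamma=0$, since we can then multiply the measure by $\exp(\gamma t)$ and normalize it.

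For $\theta\ge0$, Cauchy's beta integral [14, Sec. 5.12] reads

$$\int_{-1/2}^{1/2}(\cos\pi t)^{2\theta}e(yt)\,dt=\frac{\Gamma(2\theta+1)}{4^\theta\,\Gamma(1+\theta+y)\,\Gamma(1+\theta-y)} .$$

It vanishes when $|y|=\theta+i$ for an integer $i\ge1$.

Let $\theta$ be the fractional part of $\omega/\eta$. The distances from $\omega$ to the points of $\eta\mathbb Z$ are $\eta(\theta+i)$ and $\eta(1-\theta+i)$, for $i\ge0$. The densities proportional to $(\cos\pi\eta t)^{2\theta}$ and $(\cos\pi\eta t)^{2(1-\theta)}$ on $|t|\le1/(2\eta)$ cancel all the points with $i\ge1$.

At most two points of $\Lambda$ remain. A point at distance $x'\ge x$ is canceled by the uniform density on an interval of length $1/x'$. The convolution of these measures has the required properties. ∎

*Good primes.* For each note that is not near $\xi$, let $x_m(p)$ be the distance from $p\xi$ to its partials. Call $p$ *good* if

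$$6+\sum_m\big(2+2/x_m(p)\big)\le T,\tag{16}$$

where the sum is over those notes.

We have

$$\min(T,2/x)\lesssim1+\sum_{0\le i\le1+\log_2T}T2^{-i}\,\mathbf 1\{x\le2^i/T\}.$$

By Lemma 2, the mean of $\min(T,2/x_m(p))$ over $P$ is $O(TE\log T)$. If (16) fails, it still fails after each $2/x_m(p)$ is truncated at $T$. By Markov's inequality, the proportion of primes that are not good is $O(ME\log T)$.

*The bounds on $D$.* Fix a good prime $p$ and put $\omega=p\xi$. Apply Lemma 3 to each note that is not near $\xi$. In case 2, apply it also to the $m$th note with its $p$th partial removed; there $x\ge1/2$, so the length is at most 6. By (16), the convolution $\nu_0$ of these measures is supported in $[-T/2,T/2]$.

A partial $c\exp(-\gamma t)e(\omega't)$ contributes to $Vs(t,\omega)$ the term

$$c\exp(\zeta t)\int\exp(\zeta t')\,w_T(t')\,dt',\qquad\zeta=-\gamma+2\pi i(\omega'-\omega).$$

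Averaging against $\nu_0$ therefore removes every partial in case 1. In case 2 it removes all but the $p$th partial of the $m$th note. Taking $\nu=\nu_0$ in (9) gives both upper bounds.

For the lower bound, let $\nu$ be any admissible measure. The maximum in (9) is at least

$$\Big|\iint Vs(t+t',\omega)\,d\nu(t')\,d\nu_0(t)\Big|\ge|c_{m,p}|\,\Big|\int\exp(\zeta t)\,d(w_T*\nu*\nu_0)(t)\Big|-Z(\omega),$$

where now $\zeta=-\gamma_m+2\pi ip(\xi_m-\xi)$. The convolution is a probability measure on $[-3T/2,3T/2]$. On that interval,

$$\operatorname{Re}\exp(\zeta t)\ge G^{-1}\cos\big(3\pi Tp(\xi-\xi_m)\big),$$

because the phase is at most $\pi/3$ in modulus. This proves the lower bound.

*The noise.* With $y_p(t)=Vz(t,p\xi)$,

$$Z(p\xi)^2\lesssim T^{-1}\int_{-T}^T\big(|y_p|^2+T^2|y_p'|^2\big)\,dt.$$

Sum over $p$ and apply (11), for each $t$, with the windows $w$ and $w'$. ∎

## APPENDIX D
## PROOF OF THEOREM 4

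Constants here may depend on $X$.

**Lemma 4:** Let $d(\lambda,\tilde\lambda)\ge1$. Let $F(r)$ be the proportion of $p\in P$ such that $|\lambda(p)-\tilde\lambda(n)|\le r$ for some $1\le|n|\le K$. Then, for all $r>0$,

$$F(r)\lesssim\sqrt r+r\log\log K+K^{-1/7}.$$

*Proof:* We may assume that $r\le1/4$ and that $K$ is large. Let $(\xi,b)$ and $(\eta,\tilde b)$ be the parameters of the two laws. Put $\Phi=\tilde\lambda^{-1}\circ\lambda$, and let $K_1$ be the largest real $k\le K$ with $\Phi(k)\le K+1$.

Since $\tilde\lambda'\ge1$, a counted prime satisfies $|\Phi(p)-n|\le r$ with $1\le n\le K$. In particular $p\le K_1$, and we may assume $K_1>K/2$.

*Step 1: Curvature.* On $(0,K_1]$, put $y=\lambda(k)$, $v=bk^2$ and $\tilde v=\tilde b\,\Phi(k)^2$. Differentiation gives

$$\frac{\Phi''}{\Phi'}=\frac{\lambda'}{y}\big(\kappa(v)-\kappa(\tilde v)\big),\qquad\kappa(v)=\frac{v(3+2v)}{(1+2v)^2}.$$

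Both $v$ and $\tilde v$ lie in $[0,1.2]$, where $\kappa'(v)=(3-2v)/(1+2v)^3\asymp1$. Moreover,

$$v(1+v)=by^2/\xi^2,\qquad\tilde v(1+\tilde v)=\tilde by^2/\eta^2.$$

Finally, $y\asymp k$ and $\lambda'\asymp\Phi'\asymp1$. Hence $\Phi''$ has constant sign, and

$$|\Phi''(k)|\asymp\mu k/K^3,\qquad\mu:=K^3\,|b/\xi^2-\tilde b/\eta^2|\le K.$$

Since $\Phi(0)=0$, it follows that on $[0,K_1]$

$$|\Phi-k\Phi'|\lesssim\mu,\qquad\max\Phi'-\min\Phi'\lesssim\mu/K.\tag{17}$$

*Step 2: Reduction to progressions.* Let $Q=K^{1/6}$. Divide $[K/2,K_1]$ into $O(1+Q^2\mu/K)$ intervals on each of which $\Phi'$ varies by at most $Q^{-2}$.

On such an interval $I$, apply Dirichlet's theorem to one value of $\Phi'$. We obtain a reduced fraction $a/q$, with $q\le Q$, such that $\psi(k)=q\Phi(k)-ak$ satisfies $|\psi'|\le2/Q$ on $I$. Splitting $I$ once if necessary, we may assume that $\psi$ and $|\psi'|$ are both monotone on $I$.

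A counted prime $p\in I$ belongs to the interval

$$I_j=\{k\in I:|\psi(k)-j|\le qr\},\qquad j=qn-ap.$$

The integer $j$ determines $p$ modulo $q$. Call $j$ *relevant* if it arises in this way. Lengthen each $I_j$ by $qK^{1/100}$ and apply (10). The number of counted primes in $I$ is

$$\lesssim\frac1{\varphi(q)\log K}\sum_{j\text{ relevant}}\big(|I_j|+qK^{1/100}\big).\tag{18}$$

There are $O(Q+|I|/Q)$ relevant $j$ for each $I$, and so $O(K^{5/6})$ in total. The added lengths therefore contribute $O(K^{-1/7})$ to $F(r)$.

*Step 3: Lengths.* If $qr>1/4$, each point lies in $O(qr)$ of the $I_j$, so $\sum_j|I_j|\lesssim qr|I|$.

Suppose $qr\le1/4$. The $I_j$ are then disjoint. Each nonempty $I_j$, with at most one exception, is adjacent to a gap on which $|\psi'|$ is no larger than on $I_j$ and $\psi$ changes by at least $1/2$. Its length is at most $4qr$ times that of the gap. Hence the sum of the relevant $|I_j|$ is at most $4qr|I|$ plus the length of one relevant interval.

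We bound that length in two cases, with $c_1$ a small constant.

*Case $q\mu\ge c_1$.* Here $|\psi''|\gtrsim q\mu/K^2$ on $I$, so $|I_j|\lesssim K\sqrt{r/\mu}$.

*Case $q\mu<c_1$.* We claim that $|\psi'|\gtrsim1/K$ on each relevant $I_j$, so that $|I_j|\lesssim qrK$.

If $j\ne0$, then $|\psi|\ge3/4$ on $I_j$, while $|\psi-k\psi'|\le1/4$ by (17). The claim follows.

If $j=0$, then $qn=ap$. Since $q<p$, this forces $q=1$, and then $1\le n\le K$ forces $a=1$. So $\psi(k)=\Phi(k)-k$. We have $\max_{[0,K_1]}|\psi|\gtrsim1$: for $K_1=K$ this follows from $d(\lambda,\tilde\lambda)\ge1$, and for $K_1<K$ from $\psi(K_1)>1$. Since $\psi(0)=0$, we get $|\psi'|\gtrsim1/K$ at some point of $[0,K_1]$. By (17), this holds at every point if $c_1$ is small. The claim is proved.

*Step 4: Summation.* In (18), the terms $qr|I|$ contribute $O(r\log\log K)$ to $F(r)$. So do the terms $qrK$, because they occur only when $\mu<c_1$, and then there are $O(1)$ intervals $I$.

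Each term $K\sqrt{r/\mu}$ contributes

$$\lesssim\frac{\sqrt{r/\mu}}{\varphi(q)}\lesssim\frac{\sqrt{rq}}{\varphi(q)}\lesssim\sqrt r .$$

This suffices if $Q^2\mu\le K$, when there are again $O(1)$ intervals. Otherwise there are $O(Q^2\mu/K)$ intervals, and together they contribute $O(Q^2\sqrt\mu/K)=O(K^{-1/6})$. ∎

*Proof of Part 1:* By (13) and Lemma 4, the mean of $\rho_\sigma(x(p))$ over $P$ is

$$\lesssim\sqrt\sigma+\log\log K+\sigma K^{-1/7},$$

where $x(p)$ is the distance from $\lambda(p)$ to the partials of a note that is not near $\lambda$. The partials of any law are at least 1 apart, so Lemma 1 and (11) apply. Since $\sigma\le T$, the proof of Theorem 1 gives the result. ∎

*Proof of Part 2:* As in Appendix B, use harmonic notes to match all the indices outside $B_0$ exactly.

Choose $\lfloor M/2\rfloor$ equally spaced real numbers $n_0$ covering $[K/2,K]$. For each of them, add the flat note whose law $\tilde\lambda$ has the parameters

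$$\tilde b=\frac1{n_0^2(n_0-2)},\qquad\eta=\frac{2(1-1/n_0)}{\sqrt{1+\tilde bn_0^2}}.$$

Then $\tilde b\le K^{-2}$ and $\eta\in[1,2]$. A direct computation gives

$$\tilde\lambda(n_0)=2(n_0-1),\qquad\tilde\lambda'(n_0)=2,\qquad|\tilde\lambda''|\lesssim K^{-2}\ \text{ on }[0,K].$$

The first identity shows that this law is not near that of $h_0$.

For $k\in B_0$ with $k<K$, choose $n_0$ within $O(K/M)$ of $k+1$. Taylor's formula gives $|\tilde\lambda(k+1)-2k|\lesssim M^{-2}$. We match $k$ to this partial, which leaves at most one index unmatched. The result follows from (14) and (15), with $\Delta\lesssim M^{-2}$. ∎
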